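# A Short Proof of the Entropy Rate for Local Linear Distribution and Quantile Estimators in Incomplete Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract:** Litimein, Alshahrani, Bouzebda, Laksaci and Mechab gave uniform almost complete rates for local linear estimators of the conditional distribution function and the conditional quantile, for functional ergodic data with responses missing at random. We give a short, self-contained proof of both rates. The main step is to bound the local design matrix from below by counting observations in two rings. The rate for the distribution function then follows from the normal equations and five scalar martingale sums per covering ball. We omit three of the original assumptions and make four implicit conditions explicit. These concern the missingness mechanism, regularity near the estimation points, positivity of the kernel near zero and, for kernels with a jump, the mass of thin shells. An example shows that the statement is false without the last condition.

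**Keywords:** functional data; missing at random; local linear estimation; Kolmogorov entropy; almost complete convergence

**MSC:** 62G20; 62G08; 62M10

## 1. Introduction

When the covariate is a curve, the accuracy of a nonparametric estimator is governed by the probability of small balls [1]. Uniformity over a set of curves has an additional cost, measured by the Kolmogorov entropy of that set [2].

The local linear method considered here is due to Barrientos-Marin et al. [3]. It was developed for conditional distributions and quantiles in [4–7]. Recently, Matsuoka and Torrent [8] obtained uniform rates for strongly mixing data. For ergodic data, the martingale approach of Laib and Louani [9] was adapted to missing responses in [10] and to the local linear distribution estimator in [11]. Litimein et al. [12] combined these settings. Their main result (Theorem 1) is a uniform rate for the conditional distribution function, and their Theorem 2 is its counterpart for quantiles.

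Following [3], the proof in [12] writes the distribution estimator as a ratio of double sums. Each weight then depends on the whole sample, and several pages are needed to control how the weights vary with the estimation point. The same weights are used in [8], where assumptions on pairs of observations bound their expectation from below. For quantiles, [12] needs a uniform linearization of the score, a second net in the parameter space, and a lemma from [7].

Our aim is to prove both rates without these steps. We cover the index set by small cells and make two observations.

1. The estimators are equivariant under the addition of constants. Throughout a cell, we may therefore compare them with the true value at its centre. The residuals then do not depend on the estimation point.
2. An affine function cannot be small at two separated places unless its coefficients are small. Two rings around the centre provide such places for the whole cell. A ring is a difference of balls, so the small ball assumptions control its mass.

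The other ingredients are classical. Reducing a local polynomial estimator to the least eigenvalue of its design matrix is standard in finite dimensions [13] (Section 1.6). We also use a bracketing envelope, a simple case of Freedman's inequality [14], and convexity of the quantile loss as in Pollard [15] and Knight [16]. Everything needed for the two rates is proved below.

The estimators and rates are those of [12]. The assumptions printed there are not sufficient on a literal reading (Proposition 1). We therefore state four implicit conditions, (S1)–(S4), and say where each enters [12].

Section 2 defines the estimators and Section 3 states the results. Section 4 discusses the assumptions and Section 5 concludes. The proofs are in Section 6.

## 2. Model and Estimators

### 2.1. The Conditional Distribution Function

Let $(X_i,Y_i,B_i)$ be a stationary ergodic sequence distributed as $(X,Y,B)$. The covariate $X$ lies in a semi-metric space $(\mathcal F,d)$, so $d$ satisfies the triangle inequality but may vanish at distinct points. The real response $Y$ is observed if $B=1$ and missing if $B=0$. It is missing at random:
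$$\mathbb P(B=1\mid X,Y)=P(X).$$
Put $F(y|x)=\mathbb P(Y\le y\mid X=x)$, and assume that $F(\cdot|x)$ has a continuous density $f(\cdot|x)$. Let $Ba(x,s)$ be the closed ball of radius $s$ about $x$. Estimation takes place on a set $\mathcal C\subset\mathcal F$, which need not be compact.

The locating functions $\delta$ and $\alpha$ are real measurable functions of two variables. For a constant $A\ge1$, they satisfy
$$|\delta(x,z)|=d(x,z),\qquad A^{-1}d(x,z)\le|\alpha(z,x)|\le A\,d(x,z).\tag{1}$$

Let $K\ge0$ be a kernel and $J$ a distribution function. Let $h=h_n$ and $b=b_n$ be bandwidths, written $\lambda_K$ and $\lambda_J$ in [12]. Set
$$w_i(x)=B_i\,K\big(\delta(x,X_i)/h\big),\qquad J_i(y)=J\big((y-Y_i)/b\big).$$
The estimator $\widehat F(y|x)$ is the first coordinate of the minimizer $(\widehat\beta_1,\widehat\beta_2)$ of
$$\sum_{i=1}^n w_i(x)\big(J_i(y)-\beta_1-\beta_2\,\alpha(X_i,x)\big)^2.\tag{2}$$

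**Definition 1.** *Given $r_n>0$, let $d_n$ be the least number of open balls of radius $r_n$ that cover $\mathcal C$. The Kolmogorov entropy of $\mathcal C$ at scale $r_n$ is $\ln d_n$.*

We write $U_n=O_{a.co.}(u_n)$ if $\sum_n\mathbb P(|U_n|>Cu_n)<\infty$ for some constant $C$.

### 2.2. The Conditional Quantile

Fix $p\in(0,1)$, and let $q(x)$ satisfy $F(q(x)|x)=p$. Let $L_p(s)=s(p-\mathbb 1\{s<0\})$ be the check function. The estimator $\widehat q(x)$ is the first coordinate of any minimizer $(\widetilde\beta_1,\widetilde\beta_2)$ of
$$\sum_{i=1}^n w_i(x)\,L_p\big(Y_i-\beta_1-\beta_2\,\alpha(X_i,x)\big).\tag{3}$$
A minimizer exists because this function is convex, piecewise linear and non-negative.

Both results use the Hölder condition (6) of [12]: for some $k_1,k_2>0$ and for $j=0,1$,
$$|F^{(j)}(t|z)-F^{(j)}(t'|x)|\le A\big(d(x,z)^{k_2}+|t-t'|^{k_1}\big),\qquad t,t'\in\mathcal N.\tag{4}$$
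Here $\mathcal N$ is an interval of fixed length, centred at $y$ in Theorem 1 and at $q(x)$ in Theorem 2.

## 3. Uniform Convergence Rate

Let $\mathfrak F_i$ be generated by the first $i$ triples $(X_j,Y_j,B_j)$, and let $\mathcal G_i=\sigma(\mathfrak F_i,X_{i+1})$. We write $\mathbb P_i$ and $\mathbb E_i$ for conditioning on $\mathfrak F_i$. The symbol $\asymp$ means that the ratio of the two sides lies between two positive constants. All bounds are uniform in $i$, in $x\in\mathcal C$ and in $0<s\le s_0$, for a fixed $s_0>0$.

We use the following assumptions of [12], with their original labels.

**(H1)** $\mathbb P(X\in Ba(x,s))\asymp\psi(s)>0$, where $\psi$ has a bounded derivative.

**(H2)**
- (i) $\mathbb P_{i-1}(X_i\in Ba(x,s))\asymp\psi_i(s)$ for some non-random functions $\psi_i$.
- (iii) The limit $\Psi(t)=\lim_{s\downarrow0}\psi(ts)/\psi(s)$ exists for every $t\in[-1,1]$.

**(H3)**
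- (i) $K$ is Lipschitz on its support $[-1,1]$, and the following matrix is positive definite:
$$D=\Big(K(1)-\int_{-1}^1\big(t^{j+k}K(t)\big)'\,\Psi(t)\,dt\Big)_{j,k=0,1}.$$
- (ii) $\int|t|^{k_1}\,dJ(t)<\infty$.
- (iii) $\mathbb E[J_i(y)\mid\mathcal G_{i-1}]=\mathbb E[J_i(y)\mid X_i]$ for all $y$ and $n$.

**(H4)** $r_n=O(\ln n/n)$, $\ \sum_n d_n^{1-\varrho}<\infty$ for some $\varrho>1$, and, for large $n$,
$$\frac{(\ln n)^2}{n\psi(h)}<\ln d_n<\frac{n\psi(h)}{\ln n}.$$

**(H5)** (ii) $h\to0$ and $b\to0$.

Assumptions (H2)(ii), (H5)(i) and (H5)(iii) of [12] are not needed. The following conditions are implicit in [12].

**(S1)** $\mathbb P(B_i=1\mid\mathcal G_{i-1},Y_i)=P(X_i)$, and $P\ge p_0>0$ within distance $s_0$ of $\mathcal C$.

**(S2)** For $x,x'\in\mathcal C$ and $z\in Ba(x,s_0)$, conditions (1) and (4) hold, and
$$|\alpha(z,x)-\alpha(z,x')|+|\delta(x,z)-\delta(x',z)|\le A\,d(x,x').$$

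**(S3)** $K(t)>0$ for all $t\ne0$ sufficiently close to $0$.

**(S4)** Either $K(1)=K(-1)=0$, or $\mathbb P_{i-1}(|d(x,X_i)-h|\le2r_n)\le Ar_n$ for large $n$.

Condition (S1), together with the inclusion of the $B_j$ in the filtration, is used in Equation (13) and Lemmas 2 and 3 of [12]. Condition (S2) is used there in Equations (14) and (15) and in bounding the terms $F_1$ and $F_2$. Its requirement on $\delta$ is no restriction if $K$ is even, since $\delta$ can then be replaced by $d$. Condition (S3) is a weak form of the usual convention that a kernel is positive inside its support.

Condition (S4) corresponds to the terms $Q_{2.1}$ and $Q_{2.3}$ in [12]. There, the difference of two balls with centres $r_n$ apart is assigned conditional mass $O(r_n)$, and this bound is used for all such balls at once. The shell in (S4) contains all these differences. The quadratic kernel used in the simulations of [12] satisfies (S3) and (S4) automatically.

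**Theorem 1.** *Fix $y\in\mathbb R$, and assume (H1)–(H5) and (S1)–(S4). Then*
$$\sup_{x\in\mathcal C}|\widehat F(y|x)-F(y|x)|=O\big(h^{k_2}+b^{k_1}\big)+O_{a.co.}\left(\sqrt{\frac{\ln d_n}{n\psi(h)}}\right).\tag{5}$$

**Theorem 2.** *Assume (H1)–(H5) and (S1)–(S4), and suppose that $\inf_{x\in\mathcal C}f(q(x)|x)>0$. Then*
$$\sup_{x\in\mathcal C}|\widehat q(x)-q(x)|=O\big(h^{k_2}\big)+O_{a.co.}\left(\sqrt{\frac{\ln d_n}{n\psi(h)}}\right).\tag{6}$$

The proof of Theorem 1 also shows that, outside events of summable probability, (2) has a unique minimizer for every $x\in\mathcal C$.

As in the assumptions of [12], $k_2$ is the exponent of the covariate and $k_1$ that of the response. These two labels are interchanged in the printed conclusion of Theorem 1 there. In Theorem 2, we understand the positivity of the density uniformly over $\mathcal C$.

## 4. Discussion and Comments

- *The shell condition cannot be dropped.* Assumption (H1) makes the mass of a ball comparable to a Lipschitz function of the radius. This does not prevent a thin shell from carrying a fixed proportion of that mass.

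**Proposition 1.** *There is an i.i.d. model with the uniform kernel and no missing responses that satisfies (S1)–(S3) and (H1)–(H5), including the parts of [12] omitted above, and in which, for some $c>0$,*
$$\mathbb P\Big(\sup_{x\in\mathcal C}|\widehat F(0|x)-F(0|x)|>c\Big)\longrightarrow1.$$

- *The role of the matrix $D$.* Under (1), $D$ need not be the limit of the normalized design matrix, since $|\alpha|$ is only comparable to $d$. We use $D$ only to exclude the case where $\Psi$ vanishes on $(0,1)$. No limit of a design moment is computed.

- *The role of the dependence assumptions.* Dependence enters only through the conditional statements in (H2)(i), (H3)(iii), (S1) and (S4). Every random sum that we estimate has adapted terms, and no ergodic theorem is used.

## 5. Concluding Remarks

Under the conditions of Section 3, both uniform rates follow from an upper bound for the score at a constant and a lower bound for counts in two rings. The entropy enters through one union bound. The pointwise central limit theorem of [12] is a separate result and is not treated here.

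## 6. Proofs

Throughout, $n$ is large. The positive constants $c$ and $C$ may change from line to line. Neither they nor the threshold for $n$ depend on $i$ or on points of $\mathcal C$. Put
$$N=n\psi(h),\qquad \varepsilon=\sqrt{\ln d_n/N},\qquad r=2r_n.$$

Taking expectations in (H2)(i) and using (H1) gives $\psi_i\asymp\psi$. After enlarging $A$, we have
$$A^{-1}\psi(s)\le\mathbb P_{i-1}(X_i\in Ba(x,s))\le A\psi(s).\tag{7}$$
By (H4), $d_n\to\infty$, so $\mathcal C$ contains arbitrarily many points at positive mutual distances. Small balls about them are disjoint, so $\psi(0+)=0$. The bound on $\psi'$ and the two inequalities in (H4) now give
$$\psi(s)\le Cs,\qquad\varepsilon\to0,\qquad r\le C\psi(h)\frac{\ln n}{N}\le C\psi(h)\varepsilon=o(h).\tag{8}$$

Choose a point of $\mathcal C$ in each ball of a minimal cover. Then $\mathcal C$ is the union of $d_n$ *cells* $S=\mathcal C\cap Ba(x_0,r)$ with $x_0\in\mathcal C$. Call an event *likely* if its complement has probability at most $Cd_n^{-\varrho}$. Since $\sum_n d_n^{1-\varrho}<\infty$, it suffices to prove each error bound on one cell and on a likely event.

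Fix a cell $S$ with centre $x_0$, and write
$$v(z,x)=\big(1,\alpha(z,x)/h\big),\qquad v_i(x)=v(X_i,x),\qquad I_i=\mathbb 1\{d(x_0,X_i)\le h+r\}.$$

### 6.1. Proof of the Main Theorems

Both proofs use three lemmas, which are proved in Section 6.2.

**Lemma 1.** *If $Z_i$ is $\mathfrak F_i$-measurable and $|Z_i|\le CI_i$, then it is likely that*
$$\Big|\sum_{i=1}^n(Z_i-\mathbb E_{i-1}Z_i)\Big|\le CN\varepsilon.$$

**Lemma 2.** *There are sets $R_1,R_2\subset Ba(x_0,h)$ and a constant $\kappa>0$, independent of $n$ and $x_0$, with the following properties.*

*(a) For $j=1,2$, we have $\mathbb P_{i-1}(X_i\in R_j)\ge\kappa\psi(h)$, and $K(\delta(x,z)/h)\ge\kappa$ for $x\in S$, $z\in R_j$.*

*(b) For each $\theta\in\mathbb R^2$, one of the four pairs $(R,\sigma)=(R_1,\pm1)$, $(R_2,\pm\operatorname{sgn}\alpha(\cdot,x_0))$ satisfies*
$$\sigma(z)\,\theta\cdot v(z,x)\ge\kappa|\theta|\qquad\text{for all }x\in S,\ z\in R.$$

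**Lemma 3.** *Let $e_i$ be $\mathfrak F_i$-measurable with $|e_i|\le1$. Suppose that $|\mathbb E[B_ie_i\mid\mathcal G_{i-1}]|\le\mu$ whenever $d(x_0,X_i)\le h$, where $\mu$ is non-random. Then it is likely that*
$$\sup_{x\in S}\Big|\sum_{i=1}^n w_i(x)v_i(x)e_i\Big|\le CN(\mu+\varepsilon).$$

**Proof of Theorem 1.** Put $e_i=J_i(y)-F(y|x_0)$. For $x\in S$, take a minimizer of (2) and set $\theta=(\widehat\beta_1-F(y|x_0),\,h\widehat\beta_2)$. The normal equations, multiplied by $\theta$, give
$$\sum_i w_i(x)\big(\theta\cdot v_i(x)\big)^2=\theta\cdot\sum_i w_i(x)v_i(x)e_i.\tag{9}$$

Consider the left side. By (S1), Lemma 2(a) and Lemma 1, it is likely that
$$\sum_iB_i\mathbb 1\{X_i\in R_j\}\ge p_0\kappa N-CN\varepsilon\ge cN,\qquad j=1,2.$$
Keep only the terms in the set supplied by Lemma 2(b). This shows that the left side of (9) is at least $cN|\theta|^2$, for all $x\in S$ and all $\theta\in\mathbb R^2$. In particular, the minimizer is unique.

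For the right side, (S1), (H3)(iii) and Fubini's theorem give
$$\mathbb E[B_ie_i\mid\mathcal G_{i-1}]=P(X_i)\int\big(F(y-bt|X_i)-F(y|x_0)\big)\,dJ(t).$$
If $d(x_0,X_i)\le h$, the integrand is at most $C(h^{k_2}+|bt|^{k_1})$ in absolute value. This follows from (4) when $y-bt\in\mathcal N$, and from $|bt|\ge c$ otherwise. By (H3)(ii), Lemma 3 applies with $\mu=C(h^{k_2}+b^{k_1})$.

On a likely event, (9) therefore yields, for every $x\in S$,
$$cN|\theta|^2\le CN\big(h^{k_2}+b^{k_1}+\varepsilon\big)|\theta|.$$
Since $|\widehat F(y|x)-F(y|x)|\le|\theta|+Ar^{k_2}$ and $r\le h$, this proves (5). $\square$

**Proof of Theorem 2.** Letting $n\to\infty$ in (H3)(iii), with $i$ fixed, shows that $Y_i$ has distribution function $F(\cdot|X_i)$ given $\mathcal G_{i-1}$. Put $q_0=q(x_0)$ and $\gamma=h^{k_2}+\varepsilon$.

By (4) with $j=1$, we have $f(\cdot|x_0)\ge c$ on an interval of fixed length centred at $q_0$. By (4) with $j=0$, for $d(x_0,z)\le h$ and $0\le t\le c$,
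$$|F(q_0|z)-p|\le Ch^{k_2},\qquad\pm\big(F(q_0\pm t|z)-p\big)\ge ct-Ch^{k_2}.\tag{10}$$
In particular, $|q(x)-q_0|\le Ch^{k_2}$ on $S$. Also, Lemma 3 applies to $e_i=p-\mathbb 1\{Y_i\le q_0\}$ with $\mu=Ch^{k_2}$.

Let $t=M\gamma$, where $M$ is a large constant. By (10), (S1), Lemma 2(a) and Lemma 1, it is likely that all four pairs $(R,\sigma)$ satisfy
$$\sum_iB_i\mathbb 1\{X_i\in R,\ 0<\sigma(X_i)(Y_i-q_0)<t\}\ge(cM-C)N\gamma,\tag{11}$$
with $c$ and $C$ independent of $M$.

We next use the inequality
$$L_p(s-u)-L_p(s)+u\big(p-\mathbb 1\{s\le0\}\big)\ge\frac{|u|}2\,\mathbb 1\{s\text{ is strictly between }0\text{ and }u/2\}.\tag{12}$$
Indeed, the left side is non-negative by convexity, and it equals $|u-s|$ when $s$ is strictly between $0$ and $u$.

For $x\in S$, take a minimizer of (3) and set $\theta=(\widetilde\beta_1-q_0,\,h\widetilde\beta_2)$. Suppose that $\kappa|\theta|\ge2t$, and choose $(R,\sigma)$ by Lemma 2(b). Apply (12) with $s=Y_i-q_0$ and $u=\theta\cdot v_i(x)$. For each index counted in (11), the right side of (12) is at least $\kappa|\theta|/2$, and $w_i(x)\ge\kappa$. On a likely event, minimality and Lemma 3 thus give
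$$0\ge\sum_iw_i(x)\big[L_p(Y_i-q_0-\theta\cdot v_i(x))-L_p(Y_i-q_0)\big]\ge\Big(\frac{\kappa^2}2(cM-C)-C\Big)N\gamma|\theta|.$$
This is impossible if $M$ is large enough. Hence $|\theta|<2M\gamma/\kappa$ throughout $S$, which proves (6). $\square$

### 6.2. Proof of the Technical Lemmas

**Proof of Lemma 1.** Put $\Delta_i=Z_i-\mathbb E_{i-1}Z_i$. By (H1) and (8), $\psi(h+r)\le\psi(h)+Cr\le C\psi(h)$. Hence (7) gives $\mathbb E_{i-1}\Delta_i^2\le C_1\psi(h)$ for a constant $C_1$.

For large $n$ we have $\varepsilon|\Delta_i|\le1$. Since $e^u\le1+u+u^2$ on $[-1,1]$,
$$\mathbb E_{i-1}e^{\pm\varepsilon\Delta_i}\le e^{C_1\varepsilon^2\psi(h)}.$$
Successive conditioning and Markov's inequality give
$$\mathbb P\Big(\Big|\sum_i\Delta_i\Big|>(C_1+\varrho)N\varepsilon\Big)\le2e^{-\varrho N\varepsilon^2}=2d_n^{-\varrho}.\qquad\square$$

**Proof of Lemma 2.** By its definition, $\Psi(st)=\Psi(s)\Psi(t)$ for $s\in[-1,1]$ and $t\in(0,1]$. If $\Psi$ vanished on $(0,1)$, it would also vanish on $(-1,0)$. All entries of $D$ would then equal $K(1)$, contrary to (H3)(i). So $\Psi(t)>0$ for some $t\in(0,1)$.

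Let $\tau$ be a power of this $t$, so small that $\tau\le1/(12A^2)$ and $K(u)>0$ for $0<|u|\le2\tau$. Then $\Psi(\tau)>0$. Since $\psi(\tau^{k+1})/\psi(\tau^k)\to\Psi(\tau)$, (8) also gives $\Psi(\tau)=\lim_k\psi(\tau^k)^{1/k}\le\tau$. Define the rings
$$R_1=\{z:\tau^4h<d(x_0,z)\le\tau^3h\},\qquad R_2=\{z:\tau^2h<d(x_0,z)\le\tau h\}.$$

(a) By (7), their conditional masses are at least
$$A^{-1}\psi(\tau^kh)-A\psi(\tau^{k+1}h)=\psi(h)\Big[\Psi(\tau)^k\big(A^{-1}-A\Psi(\tau)\big)+o(1)\Big]\ge c\,\psi(h),$$
with $k=3$ and $k=1$, respectively.

Let $x\in S$ and $z\in R_1\cup R_2$. Since $r=o(h)$, the distance $d(x,z)$ is within a factor $2$ of $d(x_0,z)$. Thus $\delta(x,z)/h$ lies in the compact set $\{u:\tau^4/2\le|u|\le2\tau\}$, on which $K$ has a positive minimum.

(b) Put $a=\alpha(z,x)/h$ and $\eta=2A\tau^3$. By (1),
$$|a|\le\eta\quad\text{on }R_1,\qquad|a|\ge\frac{\tau^2}{2A}\ge3\eta\quad\text{on }R_2.$$
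On $R_2$, the sign of $a$ is that of $\alpha(z,x_0)$, because $|a-\alpha(z,x_0)/h|\le Ar/h\to0$.

If $|\theta_1|\ge2\eta|\theta_2|$, then on $R_1$ the number $\theta_1+\theta_2a$ has the sign of $\theta_1$ and modulus at least $|\theta_1|/2$. Otherwise, on $R_2$ it has the sign of $\theta_2a$ and modulus at least $\eta|\theta_2|$. In both cases the modulus is at least $\max(|\theta_1|/2,\eta|\theta_2|)\ge\eta|\theta|/2$. $\square$

**Proof of Lemma 3.** Each coordinate of $w_i(x_0)v_i(x_0)e_i$ is bounded by $CI_i$. Its conditional mean given $\mathfrak F_{i-1}$ is at most $C\mu\psi(h)$ in absolute value, by (7). Lemma 1 therefore gives the bound at $x=x_0$.

Put $K_*=K(1)+K(-1)$. For every $x\in S$, we claim that
$$|w_i(x)v_i(x)-w_i(x_0)v_i(x_0)|\le C\omega_i,\qquad\omega_i=\frac rhI_i+K_*\mathbb 1\{|d(x_0,X_i)-h|\le r\}.$$
If $X_i$ lies in both $Ba(x,h)$ and $Ba(x_0,h)$, this follows from (S2) and the Lipschitz property of $K$. If it lies in neither ball, the left side is zero. If it lies in exactly one, both distances are within $r$ of $h$, so the only kernel value that can be non-zero is at most $K_*+Cr/h$. This proves the claim.

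The variables $\omega_i$ do not depend on $x$, and $0\le\omega_i\le CI_i$. By (7), (8) and (S4),
$$\mathbb E_{i-1}\omega_i\le Cr\le C\psi(h)\varepsilon.$$
By Lemma 1, it is likely that $\sum_i\omega_i\le CN\varepsilon$. Since $|e_i|\le1$, the bound extends from $x_0$ to all of $S$. $\square$

### 6.3. Proof of Proposition 1

This example is not used in the proofs of the theorems.

*The metric.* Let $\mathcal F=\mathcal C=[0,1]$. Let $\phi$ be the continuous function that vanishes at $0$, equals $4^{-k}$ on $[4^{-k},2\cdot4^{-k}]$ for each $k\ge0$, and is affine between these intervals. It is Lipschitz, and $s/2\le\phi(s)\le s$. For $x\le z$, set
$$G(x,z)=G(z,x)=\phi(z-x)\Big(1+\tfrac12x^2\sin(z/x)\Big),$$
where the last factor is $1$ at $x=0$.

The function $G$ is Lipschitz, and $|x-z|/4\le G(x,z)\le3|x-z|/2$. Hence $G(x,z)\le G(x,u)+mG(u,z)$ for some integer $m\ge2$. If $G(u,z)\le G(x,u)$, the binomial theorem bounds the right side by $(G(x,u)^{1/m}+G(u,z)^{1/m})^m$. The other case is symmetric. Thus $d=G^{1/m}$ is a metric.

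*The model.* Take $\alpha=\delta=d$, $K=\mathbb 1_{[-1,1]}$ and $B_i=1$. Let the data be i.i.d., with $X$ uniform and $Y$ an independent standard normal variable. Let $J$ be the standard normal distribution function, $b\to0$ and $r_n=\ln n/n$. Choose $h$ so that $\ell=h^m$ is a power of $1/4$ of order $n^{-1/2}$.

Put $\psi(s)=\psi_i(s)=\max(s,0)^m$ on $[-1,1]$. Then $N=n\ell$ and $d_n\asymp(n/\ln n)^m$, and $D$ is the Gram matrix of $1,t$ for the measure $mt^{m-1}dt$ on $[0,1]$. So (H1)–(H5), (S1)–(S3) and (H2)(ii) of [12] hold.

For the two remaining assumptions of [12], put $\xi=d(x,X)/h$. Condition (H5)(i) asks that $\mathbb E[(1-\xi^2);\,\xi\le1]\ge c\ell$, where $\psi(zh,h)$ is read as the probability that $\delta$ lies between $zh$ and $h$. Condition (H5)(iii) follows from $\mathbb E[\xi^2;\,\xi\le1]\ge c\ell$. Both bounds are obtained by restricting to $\ell/8<|X-x|<\ell/2$, where $1/32\le\xi^m\le3/4$.

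*Inconsistency.* Almost surely, $X_1,\dots,X_n$ are linearly independent over $\mathbb Q$. Kronecker's theorem [17] (Theorem 444) then states that $\{(sX_1,\dots,sX_n):s>T\}$ is dense modulo $2\pi$ for every $T$. For fixed $n$, we may therefore let $x\downarrow0$ along a sequence on which $\sin(X_i/x)$ has the sign of $Y_i$ for every $i$.

Far enough along this sequence, $X_i\in Ba(x,h)$ exactly when
$$X_i<\ell,\qquad\text{or}\qquad\ell<X_i<2\ell\ \text{ and }\ Y_i<0.$$
Put $a_i=(\phi(X_i)/\ell)^{1/m}$. Summing over these indices, define $S_j=\sum a_i^j$ and $T_j=\sum a_i^j(J_i(0)-\frac12)$. Whenever $S_0S_2>S_1^2$, the error $\widehat F(0|x)-\frac12$ tends along the sequence to
$$\frac{S_2T_0-S_1T_1}{S_0S_2-S_1^2}.\tag{13}$$

Now let $n\to\infty$, and put $\nu_j=\int_0^1\phi(u)^{j/m}du$. Since $\phi(\ell u)=\ell\phi(u)$, Chebyshev's inequality gives $S_j/N\to\nu_j+\frac12$ and $T_j/N\to\frac14$ in probability. After division by $N^2$, the denominator of (13) has a positive limit, by the strict Cauchy–Schwarz inequality. The numerator has the limit $(\nu_2-\nu_1)/4<0$. Hence (13) converges in probability to a non-zero constant. $\square$
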